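# A SHORT PROOF OF THE ITERATION BOUND OF A MODIFIED FULL-NEWTON STEP ALGORITHM FOR MONOTONE LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the complexity theorem of Grimes and Achache for monotone linear complementarity problems (LCPs). Their feasible full-Newton step interior-point algorithm (IPA) is induced by the algebraic equivalent transformation (AET) $\psi(t)=t^{5/2}$. We write the scaled new iterates as $m+s$ and $m-s$, where $m$ is a Newton iterate for the scalar equation $t^5=1$. One scalar inequality then yields both the feasibility of the step and the local quadratic decrease of the proximity measure. From a strictly feasible point whose proximity for the barrier parameter $\mu_0$ is at most $\frac14$, a duality gap of at most $\epsilon$ is reached within $\lceil\frac1\theta\log\frac{2n\mu_0}{\epsilon}\rceil$ iterations, for every update parameter $0<\theta\le\frac1{15\sqrt n}$. The original defaults $\theta=\frac1{35\sqrt{2n}}$ and $\mu_0=\frac12$ give the bound $\mathcal O(\sqrt n\log\frac n\epsilon)$.

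**Mathematics Subject Classification.** 90C33, 90C51.

**Keywords.** Monotone LCP, interior-point algorithm, algebraic equivalent transformation, full-Newton step, iteration bound.

## 1. INTRODUCTION

Path-following IPAs are among the main outcomes of the research that began with Karmarkar's algorithm [6] for linear optimization (LO) (see *e.g.*, [8, 12]). Many of their search directions come from the AET technique of Darvay [3], in which a function $\psi$ is applied to the centering equation before linearization. Darvay treated $\psi(t)=\sqrt t$ for LO, and Achache [1] carried this direction over to monotone LCP. Later, Kheirfam and Nasrollahi [7] studied the powers $t^{r/2}$ for LO. More recent full-Newton step algorithms for LCP include those of Wang and Zhang [13] and Menniche *et al.* [11].

In [4], Grimes and Achache considered $\psi(t)=t^{5/2}$ for monotone LCP. Their main result [4, Theorems 4.1 and 4.2] concerns the defaults $\tau=\frac14$, $\theta=\frac1{35\sqrt{2n}}$ and $\mu_0=\frac12$, with $n\ge2$. It states that the algorithm, started in the $\tau$-neighborhood of the central-path, is well-defined and needs $\mathcal O(\sqrt n\log\frac n\epsilon)$ iterations. The analysis consists of six lemmas and two theorems. It uses three estimates for the product of the scaled directions, a continuity argument for feasibility, and bounds on two auxiliary rational functions. An estimate of the duality gap after a step is then needed to control the barrier update.

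Illés *et al.* [5] analyzed a whole class of AET functions, and Lee and Yun [9] extended that work to infeasible IPAs. For $\psi(t)=t^{5/2}$, the conditions defining this class (see [9, Definition 2.2]) ask for bounds on the same two rational functions, up to constant factors. So the general theory does not remove this part of the work.

In this paper, we prove the theorem of [4] for the same direction, proximity measure and neighborhood, with none of the ingredients just listed. Instead of expanding the product of the new iterates, we look at its two factors. After scaling they are $m+s$ and $m-s$, where $m$ is explicit, its entries are at least one, and $s$ is small. Positivity is then immediate. The new scaled vector lies between $e-s^2$ and $m$, and applying one decreasing function to these two bounds gives the quadratic convergence of the proximity measure. The argument covers all $n\ge1$ and all $0<\theta\le\frac1{15\sqrt n}$.

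Some of the ideas are taken from earlier work. The bound on $s$ is the standard consequence of monotonicity (see [8] and the proof of [4, Lemma 4.1]). Writing the new product as a difference of squares goes back at least to Darvay [3], whose direction has $m=e$. An identity of the same kind underlies the short analysis of a different Newton-type step by Ma *et al.* [10]. Our contribution is the treatment of $m\ne e$ in Lemmas 4.1 and 4.2. In addition, Lemma 4.3 modifies the splitting in [4, Theorem 4.1] so that no gap estimate is required.

Section 2 states the problem, and Section 3 recalls the search direction and the algorithm. Section 4 contains the whole proof. Section 5 closes the paper with some remarks.

### NOTATIONS

Products, quotients, powers, univariate functions and inequalities of vectors are understood coordinate-wise. We write $e$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm and $\operatorname{diag}(x)$ for the diagonal matrix with diagonal $x$.

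## 2. PRELIMINARIES AND THE PROBLEM STATEMENT

Let $q\in\mathbb R^n$, and let $M\in\mathbb R^{n\times n}$ satisfy $u^TMu\ge0$ for all $u\in\mathbb R^n$. Symmetry of $M$ is not assumed. The monotone LCP [2] asks for $x,y\in\mathbb R^n$ with

$$y=Mx+q,\qquad xy=0,\qquad x,y\ge0. \tag{1}$$

A pair $(x,y)$ is *strictly feasible* if $y=Mx+q$ and $x,y>0$. Such a pair is an *$\epsilon$-approximate solution* of (1) if its duality gap $x^Ty$ is at most $\epsilon$. The central-path consists of the strictly feasible pairs with $xy=\mu e$ for some $\mu>0$.

## 3. THE MODIFIED SEARCH DIRECTION FOR LCP

For a strictly feasible pair $(x,y)$ and $\mu>0$, put

$$v:=\sqrt{\frac{xy}{\mu}},\qquad h(t):=t^{-4}-t\quad(t>0).$$

Linearizing the equation $(xy/\mu)^{5/2}=e$ gives the Newton system of [4]:

$$\Delta y=M\Delta x,\qquad y\Delta x+x\Delta y=\frac{2\mu}{5}\,(v^{-3}-v^2). \tag{2}$$

It has a unique solution. Indeed, after eliminating $\Delta y$ and dividing by $x$, its matrix is $\operatorname{diag}(y/x)+M$, whose quadratic form is positive definite. The full-Newton step is $(x_+,y_+):=(x+\Delta x,\,y+\Delta y)$, and it satisfies $y_+=Mx_++q$.

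Since $xy=\mu v^2$, the scaled directions $d_x:=v\Delta x/x$ and $d_y:=v\Delta y/y$ satisfy

$$d_x+d_y=\frac25\,h(v),\qquad d_x^Td_y=\frac1\mu\,\Delta x^TM\Delta x\ge0. \tag{3}$$

As in [4], the proximity measure and the neighborhood are

$$\delta(xy;\mu):=\|h(v)\|,\qquad \mathcal N(\tau,\mu):=\{(x,y)\text{ strictly feasible}:\ \delta(xy;\mu)\le\tau\}.$$

The function $h$ is strictly decreasing and $h(1)=0$. Moreover, $t^{-4}-1$ and $1-t$ have the same sign, so

$$|h(t)|=|t^{-4}-1|+|1-t|. \tag{4}$$

### 3.1. The algorithm

**Algorithm 3.1** (Grimes and Achache [4]).

```
Input: ε > 0, 0 < θ < 1, μ₀ > 0 and (x⁰, y⁰) ∈ N(1/4, μ₀).
(x, y, μ) := (x⁰, y⁰, μ₀);
while the stopping test fails do
    μ := (1 − θ)μ;
    solve (2) for (Δx, Δy);
    (x, y) := (x + Δx, y + Δy);
end while
```

The stopping test is $x^Ty\le\epsilon$ in the text of [4] and $n\mu\le\epsilon$ in its pseudocode. We treat both. The iterate after $k$ iterations is denoted by $(x^k,y^k)$, and $\mu_k:=(1-\theta)^k\mu_0$.

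## 4. ANALYSIS OF THE ALGORITHM

We begin by comparing $h$ with its tangent at $t=1$.

**Lemma 4.1.** *For every $t>0$,*

$$0\le h(t)+5(t-1)\le\frac{24}{25}\,h(t)^2.$$

*Proof.* All terms vanish at $t=1$, so let $t\ne1$. Since $h'(\xi)=-(1+4\xi^{-5})$, we have $h'(\xi)+5=-4h(\xi)/\xi$. By Cauchy's mean value theorem, there is a $\xi$ strictly between $1$ and $t$ with

$$\frac{h(t)+5(t-1)}{h(t)^2}=\frac{h'(\xi)+5}{2h(\xi)h'(\xi)}=\frac{2}{\xi+4\xi^{-4}}.$$

The last denominator is smallest when $\xi^5=16$, where it equals $\frac54\,16^{1/5}>\frac54\cdot\frac53=\frac{25}{12}$. Hence the quotient lies between $0$ and $\frac{24}{25}$. $\square$

The next lemma gives the feasibility of the step and the local quadratic convergence together.

**Lemma 4.2.** *Let $(x,y)$ be strictly feasible, $\mu>0$ and $\delta:=\delta(xy;\mu)$. If $\delta<5$, then $(x_+,y_+)$ is strictly feasible. If $\delta\le1$, then*

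$$\delta(x_+y_+;\mu)\le\delta^2.$$

*Proof.* Put $m:=v+\frac15h(v)$ and $s:=\frac12(d_x-d_y)$. By (3),

$$x_+=\frac xv\,(m+s),\qquad y_+=\frac yv\,(m-s),\qquad \|s\|^2=\frac14\|d_x+d_y\|^2-d_x^Td_y\le\frac{\delta^2}{25}.$$

Lemma 4.1, applied to the entries of $v$, reads

$$0\le5(m-e)\le\frac{24}{25}\,h(v)^2. \tag{5}$$

If $\delta<5$, then $|s_i|<1\le m_i$ for all $i$, so $x_+,y_+>0$.

Now let $\delta\le1$, so that $s_i^2\le\frac1{25}$. The vector $v_+:=\sqrt{x_+y_+/\mu}=\sqrt{m^2-s^2}$ satisfies $e-s^2\le\sqrt{e-s^2}\le v_+\le m$. As $h$ is decreasing,

$$-\frac{24}{25}\,h(v)^2\le-5(m-e)\le h(m)\le h(v_+)\le h(e-s^2)\le6s^2.$$

Here the first inequality is (5), and the second is Lemma 4.1 applied to the entries of $m$. The last one holds because on $[\frac{24}{25},1]$ we have $t^5\ge\frac45$, and hence $|h'(t)|=1+4t^{-5}\le6$. Therefore

$$\|h(v_+)\|^2\le\Big(\frac{24}{25}\Big)^2\sum_{i=1}^nh(v_i)^4+36\sum_{i=1}^ns_i^4\le\frac{24^2+6^2}{25^2}\,\delta^4\le\delta^4.\qquad\square$$

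Next, we bound the effect of the barrier update.

**Lemma 4.3.** *If $x,y>0$, $\mu>0$ and $0<\theta<1$, then*

$$\delta\big(xy;(1-\theta)\mu\big)\le\frac{\delta(xy;\mu)+\frac52\theta\sqrt n}{\sqrt{1-\theta}}.$$

*Proof.* The update multiplies $v$ by $\lambda:=(1-\theta)^{-1/2}>1$, and

$$h(\lambda v)=\big[\lambda^{-4}(v^{-4}-e)+\lambda(e-v)\big]+h(\lambda)e.$$

By (4), the bracket has norm at most $\lambda\|h(v)\|$. By Bernoulli's inequality, $|h(\lambda)|=\lambda\big(1-(1-\theta)^{5/2}\big)\le\frac52\lambda\theta$. The triangle inequality gives the claim. $\square$

The main theorem now follows by induction.

**Theorem 4.1.** *Let $n\ge1$, $0<\theta\le\frac1{15\sqrt n}$, $(x^0,y^0)\in\mathcal N(\frac14,\mu_0)$ and $0<\epsilon<2n\mu_0$. Then Algorithm 3.1 is well-defined, and all its iterates satisfy*

$$(x^k,y^k)\in\mathcal N(\tfrac14,\mu_k),\qquad (x^k)^Ty^k\le2n\mu_k. \tag{6}$$

*With either stopping test, it ends after at most*

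$$\Big\lceil\frac1\theta\log\frac{2n\mu_0}{\epsilon}\Big\rceil$$

*iterations. The output is an $\epsilon$-approximate solution under the test $x^Ty\le\epsilon$, and a $2\epsilon$-approximate solution under the test $n\mu\le\epsilon$.*

*In particular, for $\theta=\frac1{35\sqrt{2n}}$ and $\mu_0=\frac12$, the number of iterations is at most $\lceil35\sqrt{2n}\,\log\frac n\epsilon\rceil$, that is, $\mathcal O(\sqrt n\log\frac n\epsilon)$.*

*Proof.* We have $\frac52\theta\sqrt n\le\frac16$ and $(1-\theta)^{-1/2}\le\frac{15}{14}$. Suppose that $(x^k,y^k)\in\mathcal N(\frac14,\mu_k)$. By Lemma 4.3,

$$\delta(x^ky^k;\mu_{k+1})\le\frac{15}{14}\Big(\frac14+\frac16\Big)<\frac12,$$

so Lemma 4.2 gives $(x^{k+1},y^{k+1})\in\mathcal N(\frac14,\mu_{k+1})$. This proves the first part of (6).

By (4), every point of $\mathcal N(\frac14,\mu)$ has $\|v-e\|\le\frac14$. Hence

$$x^Ty=\mu\|v\|^2\le\mu\big(\sqrt n+\tfrac14\big)^2\le2n\mu,$$

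which proves the second part of (6) and the claim about the output.

Finally, $2n\mu_k\le2n\mu_0\exp(-k\theta)\le\epsilon$ once $k\ge\frac1\theta\log\frac{2n\mu_0}\epsilon$. For such $k$, both stopping tests hold. $\square$

The following remarks relate these statements to those of [4]. They are not needed for the proof.

**Remark 4.1.** Algorithm 3.1 updates $\mu$ before the step, as the pseudocode of [4] does, whereas [4, Theorem 4.1] takes the step first. Our theorem holds in that order too. By Lemma 4.2, the step reduces the proximity from at most $\frac14$ to at most $\frac1{16}$. By Lemma 4.3, the update then raises it to at most $\frac{15}{14}(\frac1{16}+\frac16)=\frac{55}{224}<\frac14$. The rest of the proof is unchanged.

**Remark 4.2.** The inequality $\delta(x_+y_+;\mu)\le\delta^2$ is stated in [4, Lemma 4.4] for $\delta\le\frac14$, but the proof there ends with the bound $1.6466\,\delta^2$. Lemma 4.2 establishes the stated inequality for all $\delta\le1$.

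**Remark 4.3.** The test $n\mu\le\epsilon$ cannot guarantee $x^Ty\le\epsilon$, so a factor larger than one is unavoidable in that case. Take $M=0$, $q=y^0=e$ and $x^0=\mu_0e$, and let $\lambda=(1-\theta)^{-1/2}$. By (2) and the arithmetic-geometric mean inequality,

$$(x^1)^Ty^1=n\mu_1\,\frac{3\lambda^2+2\lambda^{-3}}{5}>n\mu_1.$$

For $\epsilon=n\mu_1$, this test stops the algorithm with a gap larger than $\epsilon$.

## 5. CONCLUSION AND REMARKS

We have derived the complexity theorem of Grimes and Achache from one scalar inequality, one lemma on the step and one lemma on the update. The proof is short because the midpoint $m=\frac15(4v+v^{-4})$ of the scaled new iterates does not depend on $M$. It is the Newton iterate for $t^5=1$, taken coordinate-wise from $v$. The problem data affect only the half-difference $s$, which monotonicity controls. The choice $\theta=\frac1{15\sqrt n}$ also lowers the leading constant of the iteration bound from $35\sqrt2$ to $15$.

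Since the search direction is unchanged, we refer to [4] for numerical experiments. Like [4], our result assumes a monotone problem and a strictly feasible starting point in the neighborhood. It would be interesting to see whether the same decomposition shortens the analyses of $P_*(\kappa)$-LCPs and infeasible IPAs in [5, 9].

## REFERENCES

[1] M. Achache, Complexity analysis and numerical implementation of a short-step primal-dual algorithm for linear complementarity problems. *Appl. Math. Comput.* **216** (2010) 1889–1895.

[2] R.W. Cottle, J.S. Pang and R.E. Stone, *The Linear Complementarity Problem*. Academic Press, San Diego (1992).

[3] Z. Darvay, New interior point algorithms in linear programming. *Adv. Model. Optim.* **5** (2003) 51–92.

[4] W. Grimes and M. Achache, A path-following interior-point algorithm for monotone LCP based on a modified Newton search direction. *RAIRO-Oper. Res.* **57** (2023) 1059–1073.

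[5] T. Illés, P.R. Rigó and R. Török, Unified approach of interior-point algorithms for $P_*(\kappa)$-LCPs using a new class of algebraically equivalent transformations. *J. Optim. Theory Appl.* **202** (2024) 27–49.

[6] N.K. Karmarkar, A new polynomial-time algorithm for linear programming. *Combinatorica* **4** (1984) 373–395.

[7] B. Kheirfam and A. Nasrollahi, A full-Newton step interior-point method based on a class of specific algebra transformation. *Fundam. Inform.* **163** (2018) 325–337.

[8] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Lecture Notes in Computer Science, vol. 538. Springer, Berlin (1991).

[9] J. Lee and S. Yun, Unified infeasible interior-point methods for $P_*(\kappa)$-linear complementarity problems via algebraically equivalent transformations. Preprint arXiv:2612.43763.

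[10] H. Ma, L.A. Végh and A. Vladu, Newton steps are faster for linear complementarity problems. Preprint arXiv:2611.07815.

[11] L. Menniche, B. Zaoui and D. Benterki, An improved descent direction for path-following algorithm in monotone linear complementarity problems. *Kybernetika* **62** (2026) 35–54.

[12] C. Roos, T. Terlaky and J.P. Vial, *Theory and Algorithms for Linear Optimization. An Interior Point Approach*. Wiley, Chichester (1997).

[13] L. Wang and M. Zhang, A full-Newton step interior-point algorithm based on a new search direction for $P_*(\kappa)$-linear complementarity problem. *Wuhan Univ. J. Nat. Sci.* **30** (2025) 159–168.
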